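\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\conf}{\mathsf{C}}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\title{Federated Learning under Periodic Participation and Noisy Gradients:\\ A Tight Trade-off between Communication and Linear Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $N=PS$ clients take turns in groups of $S$, so that each participates once in every window of $P$ rounds. The Amplified SCAFFOLD algorithm of Crawshaw and Liu then finds an $\epsilon$-stationary point of a non-convex objective with $\mathcal O(P\epsilon^{-2})$ communication rounds and $\mathcal O(\sigma^2S^{-1}\epsilon^{-4})$ iterations. Under i.i.d.\ client sampling, polynomially fewer rounds suffice with the same number of iterations. We show that no such gain is possible when clients take turns, even if their order is random and independent of the data. Up to powers of $\log N$, no algorithm improves the \emph{product} of the two complexities: saving a factor $s$ in rounds costs a factor $s$ in iterations. If the order is never redrawn, any saving beyond logarithms raises the number of iterations to order $\epsilon^{-6}$. Both statements follow from upper and lower bounds that match, up to powers of $\log N$, for every noise level, number of local steps, and reshuffling frequency. The hard instance uses gradient noise to make the algorithm record in its iterate which clients have just participated, and then assigns further progress to those clients.
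\end{abstract}

\begin{table}[t]
\caption{Cost of finding an $\epsilon$-stationary point with $S$ of $N=PS$ clients per round and $I$ local queries. Constants and powers of $\log N$ are omitted, and $\sigma^2\ge N\epsilon^2$. The saving $s$ is at most $\min\{P,\Delta L\epsilon^{-2},N^{1/3}\}$. In the last row it exceeds a fixed power of $\log N$ and is also at most $\sqrt{N\epsilon^2/(\Delta L)}$. Rows marked ``optimal'' give the least possible $RI$ for the stated budget of rounds.}
\label{tab:main}
\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
Setting & Communication ($R$) & Iterations ($RI$) & Linear speedup\\
\midrule
i.i.d.\ participation\\
\quad SCAFFOLD-M \cite{cheng} & $\frac{\Delta L}{\epsilon^2}\big(1+\frac{P}{N^{1/3}}\big)$ & $\frac{\Delta L\sigma^2}{S\epsilon^4}$ & yes\\
\midrule
Once per window, any order\\
\quad Amplified SCAFFOLD \cite{cl} & $\frac{\Delta LP}{\epsilon^2}$ & $\frac{\Delta L\sigma^2}{S\epsilon^4}$ & yes\\
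\midrule
Random order, redrawn in every window\\
\quad Optimal (this work) & $\frac1s\cdot\frac{\Delta LP}{\epsilon^2}$ & $s\cdot\frac{\Delta L\sigma^2}{S\epsilon^4}$ & only for $s\approx1$\\
\midrule
Random order, drawn once (cyclic)\\
\quad Optimal (this work) & $\frac1s\cdot\frac{\Delta LP}{\epsilon^2}$ & $\frac{\Delta^2L^2\sigma^2}{S\epsilon^6}$ & no\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Introduction}
In federated learning \cite{mcmahan}, a server trains a model with the help of many clients, only some of which participate in each round. An algorithm is judged by its number of communication rounds $R$ and its number of iterations $RI$, where $I$ counts the stochastic gradients that a client computes per round. It has \emph{linear speedup} if $RI=\mathcal O(\Delta L\sigma^2/(S\epsilon^4))$, which is the cost of SGD divided among $S$ participants. In practice clients often take turns, because they are available at certain hours or because the server limits how often each is used \cite{eichner,cho,malinovsky}.

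Crawshaw and Liu \cite{cl} gave an algorithm for such periodic participation, Amplified SCAFFOLD, that tolerates arbitrarily heterogeneous data. When each client participates once per window of $P$ rounds, it has linear speedup and uses $R=\mathcal O(\Delta LP\epsilon^{-2})$ rounds. In effect, a whole window pays for one gradient step.

There is reason to expect that this can be improved. Under i.i.d.\ sampling, one can make the progress of about $\min\{P,N^{1/3}\}$ gradient steps in $P$ rounds and keep linear speedup \cite{cheng}. If the order of the clients is random, then every single round looks like an i.i.d.\ round, and the objective cannot be tailored to the order.

In this work we show that the improvement is possible only at the expense of linear speedup, and we find the exact exchange rate up to logarithms. The reason is a conflict between noise and bias. To average out noise, a step has to use many clients. Those clients leave traces in the iterate, and they will not return before the next window. The clients that remain are then no longer representative at that iterate.

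The main challenges in proving this for all algorithms are (1) forcing the algorithm to leave traces that it cannot erase, and (2) reading the traces of many clients while spending only a polylogarithmic number of gradient steps of the objective's range. We address (1) by adding a private direction to a shared one in each client's gradient, and building an objective whose gradients never separate the two. We address (2) by embedding a fault-tolerant majority circuit in the objective.

Our contributions are the following.
\begin{itemize}
\item We prove a lower bound for all randomized algorithms and all distributions of the client order. It shows that Amplified SCAFFOLD minimizes the product $R\cdot RI$ up to logarithms. For a fixed cyclic order, an algorithm with substantially fewer rounds needs $\tilde\Omega(\epsilon^{-6})$ iterations.
\item We give an algorithm that matches the lower bound up to logarithms when the order is uniformly random and is redrawn every $\tau$ windows, for all $\tau$, $\sigma$ and $I\ge2$.
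\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:setup} states the model. The results are in Section \ref{sec:main}, and Section \ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Related Work}\label{sec:related}
\textbf{Client Participation.} The closest work is \cite{cl}, which builds on SCAFFOLD \cite{scaffold} and on the framework of \cite{wangji} and proves upper bounds only. Cyclic and once-per-window participation are also analyzed in \cite{cho,malinovsky}. Eichner et al.\ \cite{eichner} prove a convex lower bound for block-cyclic data, in which the instance is chosen together with the blocks. Our instance is chosen before the order.

\textbf{Lower Bounds.} We use chains and random rotations as in \cite{carmon}. From \cite{arjevani} we take masking noise and a cutoff that disables a link once a later link is reached. The bounds $R=\Omega(\Delta L\epsilon^{-2})$ and $RI=\Omega(\Delta L\sigma^2S^{-1}\epsilon^{-4})$ are known separately in closely related models \cite{patel,arjevani}. Peng, Tang and Jia \cite{peng} prove the tight bound $\Omega(N+\sqrt N\Delta L\epsilon^{-2})$ for individually smooth finite sums with exact gradients and free choice of components. Our noise-free moves use the same scaling as their weakly informative components. Lower bounds for shuffling concern SGD itself \cite{safran,cha} or use a fixed chain with exact gradients \cite{medyakov}. None of these results forces a trade-off between $R$ and $RI$.

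\textbf{Other Tools.} That iterates can encode the sample is known from stochastic convex optimization \cite{amir,schliserman}, and a similar mechanism underlies hardness results in adaptive data analysis \cite{hardt}. We also use the halving algorithm \cite{littlestone} and error correction by majority gates wired along expanders \cite{pippenger}. Our algorithm uses the recursive and nested gradient estimators of \cite{sarah,spider,snvrg}. Its new feature is that it limits how many clients these estimators may use.

\section{Problem Setup}\label{sec:setup}
The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\R^d$, where $f_i(x)=\E_\xi[F_i(x;\xi)]$. The conditions on it are those of \cite{cl}.

\begin{assumption}\label{ass:obj}
\textbf{(a)} $f(0)-\inf f\le\Delta$. \textbf{(b)} Each $f_i$ is $L$-smooth, meaning that $\nabla f_i$ is $L$-Lipschitz. \textbf{(c)} $\nabla F_i(x;\xi)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$ for every $x$.
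\end{assumption}

\subsection{Participation Framework}
Let $N=PS$. In round $r=0,1,\dots$ a set $\gS_r$ of $S$ clients participates. Rounds are grouped into consecutive \emph{windows} of $P$ rounds, and windows into consecutive \emph{epochs} of $\tau\in\mathbb N\cup\{\infty\}$ windows.

\begin{assumption}\label{ass:part}
\textbf{(a)} The $P$ sets of each window partition $[N]$. \textbf{(b)} All windows of an epoch use the same ordered partition. \textbf{(c)} The schedule $(\gS_r)$ may be random, but it does not depend on the objective or on the gradient noise.
\end{assumption}

This is regularized participation in the sense of \cite{wangji,cl}. For $\tau=1$, condition (b) is empty. For $\tau=\infty$, we get cyclic participation with $P$ groups that participate in full. The schedule is \emph{uniform} if the ordered partitions of the epochs are independent and uniformly distributed.

\subsection{Algorithm Class}
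An algorithm knows all parameters and the whole schedule, and may be randomized. In round $r$, each client $i\in\gS_r$ receives the full transcript of all earlier rounds. It then makes $I$ adaptive queries at arbitrary points. A query at $x$ returns $F_i(x;\xi)$ and $\nabla F_i(x;\xi)$ for a fresh sample $\xi$. After $R$ rounds the server outputs any point $\hat x$. The algorithm \emph{succeeds} if $\E\|\nabla f(\hat x)\|^2\le\epsilon^2$ for every instance satisfying Assumption \ref{ass:obj}, in every dimension. The expectation includes the schedule.

Throughout, we write
\[
T=\frac{\Delta L}{\epsilon^2},\qquad \nu=\frac{\sigma^2}{I\epsilon^2},\qquad \Lambda=\log N .
\]
Here $T$ is the number of steps that gradient descent needs, and $\nu$ is the number of participations needed to reduce the noise to $\epsilon$. In this notation, \cite[Corollary 1]{cl} gives $R=\mathcal O(PT+T\nu/S)$. The letters $c,C$ denote positive universal constants that may change from line to line. Tildes hide powers of $\Lambda$.

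\section{Algorithm and Analysis}\label{sec:main}
\subsection{Algorithm Overview}
Algorithm \ref{alg} alternates between a window that computes a full gradient and a window that takes $s=q^2$ steps. At the start of each epoch the server orders every group at random, which assigns the clients to $N$ \emph{seats}. The second window is divided into $2s$ intervals of $\lfloor P/(2s)\rfloor$ rounds.

A call $\textsc{Diff}(x,x')$ occupies the next interval. It takes the first $m$ seats of that interval that no call has used in the current epoch. Each of these clients estimates $\nabla f_i(x)-\nabla f_i(x')$ from $\lfloor I/2\rfloor$ stochastic gradients at each point, and the call returns the average.

\begin{algorithm}[t]
\caption{Nested variance reduction with rationed clients (parameters $q,m,n$)}\label{alg}
\begin{algorithmic}[1]
\STATE $x\gets0$
\FOR{$n$ cycles}
\STATE First window: $h\gets$ the mean of $I$ stochastic gradients at $x$ from every client
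\FOR{$q$ blocks, during the second window}
\STATE $\bar x\gets x$
\STATE Repeat $q$ times: $g\gets h+\textsc{Diff}(x,\bar x)$ and $x\gets x-g/(3L)$
\STATE $h\gets h+{}$the mean of $q$ calls $\textsc{Diff}(x,\bar x)$
\ENDFOR
\ENDFOR
\STATE Output a uniformly random point among those from which a step was taken
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}
Let $s_\tau(T,\nu)$ be the unique solution $s>0$ of
\begin{equation}\label{eq:s}
\min\{\tau,T/s\}\cdot s^2\cdot\max\{s,\nu\}=N .
\end{equation}
Explicitly,
\[
s_\tau(T,\nu)=\max\left\{\min\left\{\Big(\frac N\tau\Big)^{1/3},\Big(\frac N{\tau\nu}\Big)^{1/2}\right\},\ \min\left\{\Big(\frac NT\Big)^{1/2},\frac N{T\nu}\right\}\right\}.
\]
Define
\[
\gR_\tau(T,\nu)=P+T+\frac{T\nu}{S}+\frac{PT}{\max\{1,s_\tau(T,\nu)\}} .
\]
Changing $T$ or $\nu$ by a factor $a\ge1$ changes $\gR_\tau$ by a factor of at most $a^2$.

\begin{theorem}\label{thm:lower}
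Let $N\ge C$, $T\ge C\Lambda^4$ and $\sigma>0$. For every distribution of schedules satisfying Assumption \ref{ass:part}, every algorithm that succeeds has
\[
R\ge c\,\gR_\tau\big(T/\Lambda^4,\ \nu/\Lambda^3\big).
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $T\ge1$ and $I\ge2$, and let the schedule be uniform. Then Algorithm \ref{alg} or minibatch SGD, with suitable parameters, succeeds with $R\le C\,\gR_\tau(T,\nu)$.
\end{theorem}

So the minimax number of rounds for the uniform schedule is $\tilde\Theta(\gR_\tau(T,\nu))$, and no other way of drawing the order does better.

\begin{corollary}\label{cor:product}
Under the conditions of Theorem \ref{thm:lower}, for every $\tau$,
\[
R\cdot RI\ \ge\ \frac{c}{\Lambda^{11}}\cdot\frac{\Delta LP}{\epsilon^2}\cdot\frac{\Delta L\sigma^2}{S\epsilon^4}.
\]
\end{corollary}

\textbf{Optimality of Amplified SCAFFOLD.} The last two factors are the communication and iteration complexities of \cite{cl}. In particular, every algorithm with linear speedup needs $\tilde\Omega(\Delta LP\epsilon^{-2})$ rounds.

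\textbf{Separation from i.i.d.\ Participation.} For $S\le N^{2/3}$, the i.i.d.\ guarantee in Table \ref{tab:main} has a product that is smaller by a factor of order $N^{1/3}$. Guaranteeing each client its turn therefore makes the problem polynomially harder.

\subsection{Application to Participation Patterns}
\textbf{Reshuffled Participation.} When the order is redrawn in every window, rounds and iterations can be exchanged one for one.

\begin{corollary}\label{cor:rr}
Let the schedule be uniform with $\tau=1$, and let $\sigma^2\ge N\epsilon^2$. For every $1\le s\le\min\{P,T,N^{1/3}\}$, some algorithm succeeds with
\[
R=\mathcal O\Big(\frac1s\cdot\frac{\Delta LP}{\epsilon^2}\Big),\qquad RI=\mathcal O\Big(s\cdot\frac{\Delta L\sigma^2}{S\epsilon^4}\Big).
\]
Under the conditions of Theorem \ref{thm:lower}, $R=\tilde\Omega(PT/\min\{P,T,N^{1/3}\})$ for every $I$.
\end{corollary}

\textbf{Cyclic Participation.} When the order is fixed, the whole cost is paid for the first substantial saving.

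\begin{corollary}\label{cor:cyclic}
Let $\tau=\infty$. Under the conditions of Theorem \ref{thm:lower}, every algorithm that succeeds has
\[
R\ge\frac{c}{\Lambda^4}\cdot\frac{\Delta LP}{\epsilon^2}\qquad\text{or}\qquad RI\ge\frac{c}{\Lambda^{11}}\cdot\frac{\Delta^2L^2\sigma^2}{S\epsilon^6}.
\]
Conversely, let the schedule be uniform, $\sigma^2\ge N\epsilon^2$ and $1\le s\le\min\{P,T,\sqrt{N/T}\}$. Then some algorithm succeeds with $R=\mathcal O(PT/s)$ and $RI=\mathcal O(\Delta^2L^2\sigma^2/(S\epsilon^6))$.
\end{corollary}

\subsection{Proof Sketch}
Equation (\ref{eq:s}) has a simple reading. Taking $s$ steps in a window uses about $s\max\{s,\nu\}$ clients. Their positions stay relevant for $\min\{\tau,T/s\}$ windows. If a fraction $\phi$ of the clients has been used, the rest estimate gradient differences with relative bias $\phi$. This bias adds up over $s$ steps, so we need $\phi\lesssim1/s$. Theorem \ref{thm:upper} follows this calculation.

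For Theorem \ref{thm:lower}, we replace the usual chain by a tree. Each node has $M$ slots, and each slot has a set of owners. An owner \emph{signs} a slot by contributing its private direction there. The children of a node are labeled by sets of signatures that cover more than $M/4$ slots, and a child can be discovered only after its signatures are given. The owners at a node may depend on all signatures above it. A fixed objective can therefore play an adaptive strategy.

The noise hides all but a logarithmic number of slots from each participant. A node that costs one step, up to logarithms, then collects about $\nu$ different clients. After $s$ such nodes, the objective gives the next link to the $s\nu$ clients just collected. A link with this many owners costs $N/(s\nu)$ steps, and the algorithm has to wait for the next window to cross it. Balancing the two costs gives $s=\sqrt{N/\nu}$, which is Corollary \ref{cor:product}. If the order persists, the objective uses the halving algorithm to predict which collected clients are absent, and so forces many waits from one collection.

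\section{Conclusion}\label{sec:conclusion}
When every client participates once per window, the guarantees of Amplified SCAFFOLD lie on the optimal frontier between rounds and iterations, up to powers of $\log N$. We determined this frontier for every reshuffling frequency.

\textbf{Limitations.} The hard instance has very large dimension, so better rates may hold in low dimension. Its sample functions are not $L$-smooth and samples cannot be reused, so the bound does not cover mean-squared smoothness. The lower bound remains valid if only part of each group participates, but we do not claim that it is tight there. Schedules chosen from observed gradients are not covered.

\appendix
\section{Proof of Theorem \ref{thm:lower}}
\subsection{Preliminary Definitions}
\textbf{The signing game.} A \emph{move} is a list $(O_1,\dots,O_M)$ of nonempty subsets of $[N]$, where $M\le N^2$ is a power of two. The clients in $O_t$ are the \emph{owners} of \emph{slot} $t$. The \emph{price} of the move is
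\[
\max_i\Big(\frac1M\sum_{t:\,i\in O_t}\frac{N^2}{|O_t|^2}\Big)^{1/2}.
\]
A \emph{signature} is a pair $(t,i)$ with $i\in O_t$. A \emph{reply} is a set of signatures in which more than $M/4$ different slots occur.

A \emph{strategy} chooses move $j\in\{0,\dots,J-1\}$ as a function of the earlier replies. A \emph{play} is a sequence of replies to all $J$ moves. Each index $j$ has a type fixed in advance, \emph{exact} or \emph{noisy}, and a scale $b_j\ge1$ that bounds the price of move $j$. All exact indices have the same scale. All noisy moves have scale $3$ and the same number $M_0$ of slots. The \emph{cost} of the strategy is $\sum_jb_j$.

Fix $p\in(0,1]$. Each query independently draws $\zeta\in\{0,1,\dots,M_0\}$, where each nonzero value has probability $p/M_0$. If there are no noisy moves, we set $\zeta=0$. Let $Z_{r,i}$ be the set of nonzero values drawn by client $i$ in round $r$. A play is \emph{feasible} if each signature $(t,i)$ of each reply can be assigned a round $r<R$ so that:
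\begin{enumerate}
\item[(F1)] $i\in\gS_r$, and $t\in Z_{r,i}$ if the move is noisy;
\item[(F2)] a signature in an earlier reply gets a round no later than a signature in a later reply, and a strictly earlier round if their clients differ.
\end{enumerate}

\begin{proposition}\label{prop:embed}
There is a universal constant $C_\star$ with the following property. Let $\sigma>0$, and take a strategy of cost at most $T/(C_\star\Lambda^4)$. If it has noisy moves, assume $M_0/p\le\sigma^2/(C_\star\Lambda^2\epsilon^2)$. Suppose that, for every realization of the schedule, a feasible play exists with probability at most $1/10$. Then no algorithm succeeds in $R$ rounds.
\end{proposition}

Sections \ref{app:aux}--\ref{app:tree} prove the proposition, and Section \ref{app:strategy} supplies the strategies.

\textbf{Analytic notation.} All spaces are finite-dimensional inner product spaces, and gradients refer to the stated inner product. A function $F$ \emph{preserves} a subspace $V$ if $\nabla F(V)\subseteq V$. Sums and products of such functions preserve $V$, and a function of $\|x\|$ preserves every subspace. We write $\Pi_V$ for the orthogonal projection onto $V$.

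Fix a nonincreasing $C^\infty$ function $\beta$ with $\beta=1$ on $(-\infty,1]$, $\beta=0$ on $[2,\infty)$, and $|\beta'|\le2$. Set
\[
\clip_\gamma(x)=\beta(\|x\|/\gamma)\,x,\qquad \dir(x)=\big(1-\beta(2\|x\|)\big)\,x/\|x\|.
\]
The map $\clip_\gamma$ is the identity for $\|x\|\le\gamma$ and has norm at most $2\gamma$. The map $\dir$ vanishes for $\|x\|\le1/2$ and has norm $1$ for $\|x\|\ge1$. For constant $\gamma$, both maps have dimension-free bounds on their first two derivatives and on their derivative at $x$ applied to $x$. Their Jacobians at $x$ are self-adjoint and map every subspace containing $x$ into itself.

For $\lambda\in[0,1]$, define $\langle u,v\rangle_\lambda=u^\top v+\lambda(\one^\top u)(\one^\top v)$ on $\R^n$. Under this inner product, each basis vector is the sum of a private unit direction and a shared direction of length $\sqrt\lambda$. Let $x_+$ be the projection of $x$ onto the nonnegative orthant in this inner product, and let $x_-=x-x_+$. Both maps are $1$-Lipschitz, $\langle x_+,x_-\rangle=0$, and $\langle x_-,w\rangle\le0$ for all $w\ge0$. We write $\R^A$ for the vectors supported on $A$.

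\subsection{Auxiliary Lemmas}\label{app:aux}
\begin{lemma}\label{lem:support}
Let $u\in\R^A$ and $\theta\ge0$. The maximizer of $\langle u,w\rangle_\lambda-\theta\one^\top w-\frac12\|w\|_\lambda^2$ over $w\ge0$ lies in $\R^A$. In particular, $u_+\in\R^A$.
\end{lemma}
\begin{proof}
The optimality conditions give $w_k=\max\{0,u_k+\theta'\}$, where $\theta'=\lambda(\one^\top u-\one^\top w)-\theta$. If $\theta'>0$, then $\one^\top w\ge\one^\top u$, which implies $\theta'\le0$. Hence $\theta'\le0$, and $u_k=0$ implies $w_k=0$.
\end{proof}

For $0<\delta\le1/32$ and $b\ge1$, define the \emph{latch}
\[
W_{\delta,b}(x)=\frac{\|x_-\|^2}{2\delta}-\int_0^{\|x_+\|}\varphi(s)\,ds,\qquad \varphi(s)=\min\big\{s/\delta,\ 1,\ \max\{0,b+1-s\}\big\}.
\]
Call $x$ \emph{on} if $\|x_+\|>b$ and $\|x_-\|<\delta$. In that case $\|\dir(x/b)_+\|\ge0.99$. Call $x$ \emph{off} if $\|x\|<\delta$.

\begin{lemma}\label{lem:latch}
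The function $W=W_{\delta,b}$ is $(2/\delta)$-smooth and preserves every $\R^A$. Both $W(x)$ and $\langle\nabla W(x),x\rangle$ are at least $-(b+1)$, and $\langle\nabla W(x),w\rangle\le0$ for all $w\ge0$. If $\|\nabla W(x)\|<1$, then either $x$ is on, or $x$ is off and $\|x\|=\delta\|\nabla W(x)\|$.
\end{lemma}
\begin{proof}
We have $\nabla W(x)=x_-/\delta-\varphi(\|x_+\|)\,x_+/\|x_+\|$. The two terms are orthogonal, and each is $(1/\delta)$-Lipschitz. Preservation follows from Lemma \ref{lem:support}. The lower bounds hold because $0\le\varphi\le1$ and $\varphi$ vanishes beyond $b+1$. The sign property uses $\langle x_+,w\rangle_\lambda\ge0$ for $w\ge0$. Finally, $\|\nabla W\|^2=\|x_-\|^2/\delta^2+\varphi(\|x_+\|)^2$, and $\varphi(s)<1$ only if $s<\delta$ or $s>b$.
\end{proof}

The next operation makes a function quadratic outside a ball. It is affine in $F$, so it commutes with averaging:
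\[
\conf_{\ell,\rho}F(x)=\beta(\|x\|/\rho)F(x)+10\ell\|x\|^2\big(1-\beta(2\|x\|/\rho)\big).
\]

\begin{lemma}\label{lem:confine}
Let $F$ be $\ell$-smooth with $F(0)=0$ and $\|\nabla F(0)\|\le\ell\rho$. Then $\hat F=\conf_{\ell,\rho}F$ is $C\ell$-smooth and $\inf\hat F\ge\inf F$. Suppose also that $\langle\nabla F(x),x\rangle\ge-\eta\rho/2$ for all $x$. Then $\|\nabla\hat F(x)\|<\ell\rho$ implies $\|x\|<\rho$ and $\|\nabla F(x)\|\le2\|\nabla\hat F(x)\|+\eta$.
\end{lemma}
\begin{proof}
On the ball of radius $2\rho$ we have $\|\nabla F\|\le3\ell\rho$ and $|F|\le4\ell\rho^2$. The product rule gives smoothness, and $\hat F\ge\min\{0,F\}$ gives the infimum. The first term of $\hat F$ has gradient of norm at most $11\ell\rho$. For $\|x\|\ge\rho$ the second term has gradient $20\ell x$, so $\|\nabla\hat F\|\ge9\ell\rho$ there.

For $\|x\|<\rho$ we have $\nabla\hat F=\nabla F+\mu x$ with $\mu\ge0$, and $\mu=0$ if $\|x\|\le\rho/2$. If $\|x\|>\rho/2$, taking the inner product with $x/\|x\|$ gives $\mu\|x\|\le\|\nabla\hat F\|+\eta$.
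\end{proof}

Define $H^\sharp(\alpha,x)=\alpha^2H(x/\alpha)$ for $\alpha>0$, and $H^\sharp(\alpha,x)=0$ for $\alpha\le0$.

\begin{lemma}\label{lem:persp}
Let $H$ be $\ell$-smooth and vanish outside the ball of radius $\rho\ge1$. Then $H^\sharp$ is $C\ell\rho^2$-smooth, $|H^\sharp|\le C\ell\rho^2\alpha^2$, and $\|\nabla H^\sharp\|\le C\ell\rho^2|\alpha|$.
\end{lemma}
\begin{proof}
We have $|H|\le C\ell\rho^2$ and $\|\nabla H\|\le C\ell\rho$. For $\alpha>0$, $\nabla H^\sharp=\alpha\Gamma(x/\alpha)$, where $\Gamma(x)=(2H(x)-\langle\nabla H(x),x\rangle,\nabla H(x))$. The map $\Gamma$ is bounded by $C\ell\rho^2$, is $C\ell\rho$-Lipschitz, and vanishes outside the ball. So $\alpha\Gamma(x/\alpha)$ is $C\ell\rho$-Lipschitz in $x$ and $C\ell\rho^2$-Lipschitz in $\alpha$. It tends to $0$ uniformly as $\alpha\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $F$ have a Lipschitz gradient and preserve each member of a finite family of subspaces. For every $\eta>0$ there are $\varrho>0$ and a function $\tilde F$ with Lipschitz gradient such that $|\tilde F-F|+\|\nabla\tilde F-\nabla F\|\le\eta$ everywhere, and $\tilde F(x)=\tilde F(\Pi_Vx)$ whenever $V$ is in the family and $\dist(x,V)\le\varrho$.
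\end{lemma}
\begin{proof}
Intersections of preserved subspaces are preserved, so we may assume that the family is closed under intersection. Call a function \emph{flat at $V$} if it agrees with its composition with $\Pi_V$ within some positive distance of $V$. We process the subspaces in order of dimension. We maintain that the current function $F$ has a Lipschitz gradient, preserves the whole family, and is flat at all processed subspaces.

Let $V$ be next, and let $F$ be $\ell$-smooth. Put $E=F-F\circ\Pi_V$ and $F'=F-\beta(\dist(\cdot,V)/\varrho)E$. Since $F$ preserves $V$, we have $\nabla E(x)=\nabla F(x)-\nabla F(\Pi_Vx)$. Hence $\|\nabla E\|\le\ell\dist(\cdot,V)$ and $|E|\le\ell\dist(\cdot,V)^2$. So $F'$ has a Lipschitz gradient, is flat at $V$, and differs from $F$ by $\mathcal O(\ell\varrho^2)$ in value and $\mathcal O(\ell\varrho)$ in gradient.

Consider another member $V'$. If $V'\supset V$, it is not yet processed. At $x\in V'$, the gradient of $F'$ is a combination of $\nabla F(x)$, $\nabla F(\Pi_Vx)$ and $x-\Pi_Vx$, so it lies in $V'$.

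Otherwise $V''=V\cap V'$ has smaller dimension than $V$ and is already processed. Then $E=0$ within some fixed distance of $V''$, because $\Pi_{V''}\Pi_V=\Pi_{V''}$ and $\Pi_V$ does not increase the distance to $V''$. Moreover $\dist(x,V'')\le C'(\dist(x,V)+\dist(x,V'))$ for some finite $C'$. For small $\varrho$, it follows that $F'=F$ within distance $\varrho$ of $V'$. Thus $F'$ preserves $V'$, and it is flat at $V'$ if $F$ was. Taking each radius small enough completes the proof.
\end{proof}

\subsection{The Objective for One Move}
We use the following standard fact \cite{hlw}. There is a universal $d_0$ such that, on any number of vertices, some $d_0$-regular multigraph has a normalized adjacency matrix of norm at most $1/6$ on vectors of mean zero.

Given a layer with an even number of units, take such a graph on them and pair its vertices. Each pair becomes a unit of the next layer, with $2d_0$ \emph{wires} coming from the neighbors of its two vertices. Each old unit feeds $d_0$ wires. This wiring has the following property.
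\begin{enumerate}
\item[(E)] If a set $A$ contains at most $1/4$ of a layer, then at most $1/8$ of the next layer has at least half of its wires in $A$.
\end{enumerate}
Indeed, for a random new unit the fraction of wires in $A$ has mean at most $1/4$ and variance at most $1/144$. Chebyshev's inequality gives (E).

\textbf{The network.} Fix a move $(O_1,\dots,O_M)$, and let $l_0=\lceil\log_2N\rceil+1$. Put $\lambda_l=2^{-l}$ for $l<l_0$ and $\lambda_{l_0}=0$. Each unit $a$ of the network has a state $y_a$, and each coordinate of $y_a$ is labeled by a set of signatures.
\begin{itemize}
\item Layers $0,\dots,l_0$ have one unit $(l,t)$ per slot. Its state lies in $\R^{O_t}$ with inner product $\langle\cdot,\cdot\rangle_{\lambda_l}$, and coordinate $i$ has label $\{(t,i)\}$. For $l\ge1$ it has one wire, from $(l-1,t)$. These layers gradually remove the shared direction.
\item Then come $\log_2M$ majority layers, wired as above, with the standard inner product. A coordinate of a majority unit consists of a set of $d_0$ of its wires, together with one coordinate of the source of each of these wires. Its label is the union of their labels.
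\end{itemize}
The last layer has a single \emph{output} unit $*$. Let $\mu_a$ be the reciprocal of the size of the layer of $a$. The full state $y$ has inner product $\sum_a\mu_a\langle y_a,y'_a\rangle$. For a set $\Sigma$ of signatures, let $E_\Sigma$ be the span of the coordinates whose labels are contained in $\Sigma$. Let $E_\Sigma^*$ be its output block. Within the network, on and off refer to $W=W_{1/32,1}$.

Each unit outside layer $0$ has a \emph{link} $h_a$. For $a=(l,t)$, write $\lambda=\lambda_{l-1}$, $\lambda'=\lambda_l$, $u=\dir(y_{(l-1,t)})$ and $v=\clip_{1/16}(y_a)$, and set
\begin{equation}\label{eq:link}
h_a(y)=\max_{w\ge0}\Big\{\langle u,w\rangle_\lambda+\langle v,w\rangle_{\lambda'}-\tfrac{\sqrt\lambda}4\one^\top w-\tfrac12\|w\|_\lambda^2\Big\}.
\end{equation}
For a majority unit, set
\[
h_a(y)=\big\langle\Phi_a(y),\clip_{1/16}(y_a)\big\rangle,\qquad \Phi_a(y)=\bigoplus_{X}\bigotimes_{e\in X}\dir(y_e).
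\]
Here $X$ ranges over the sets of $d_0$ wires of $a$, and $y_e$ is the state at the source of wire $e$.

\begin{lemma}\label{lem:link}
Let $c_0=\min\{1/3,0.99^{d_0}\}$, and take partial gradients in the inner product of each unit.
\begin{enumerate}
\item[(a)] $h_a$ and its gradient vanish at $0$. It is bounded by $C$, $C$-Lipschitz and $C$-smooth, and its derivative at $y$ applied to $y$ is bounded by $C$.
\item[(b)] $h_a$ preserves every $E_\Sigma$.
\item[(c)] If $y_a$ is off and at least half of the wires of $a$ come from units that are on, then $\|(\nabla_{y_a}h_a)_+\|\ge c_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider (\ref{eq:link}) first. We have $\|w\|_{\lambda'}\le\|w\|_\lambda\le\sqrt2\|w\|_{\lambda'}$; for $l=l_0$ this uses $\lambda\le1/N$. The maximizer $w^\star$ is a $C$-Lipschitz function of $(u,v)$ and vanishes at $(0,0)$. It equals the partial gradient of the maximum with respect to both $u$ and $v$. Since $\|u\|_\lambda\le1$ and $\|v\|_{\lambda'}\le1/8$, the chain rule gives (a).

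The maximand equals $\langle u+v,w\rangle_\lambda-\theta\one^\top w-\frac12\|w\|^2_\lambda$ with $\theta=\sqrt\lambda/4+(\lambda-\lambda')\one^\top v$. Here $\theta\ge0$, because $\lambda|\one^\top v|\le\sqrt\lambda\|v\|_\lambda\le\sqrt{2\lambda}/8$. Lemma \ref{lem:support} gives (b).

For (c), $\clip_{1/16}$ is the identity near $y_a$, so $\nabla_{y_a}h_a=w^\star\ge0$. Let $e=u_+/\|u_+\|_\lambda$. Optimality of $w^\star$ in the direction $e$ gives $\langle w^\star,e\rangle_\lambda\ge0.99-\frac18-\frac14>\frac12$. Hence $\|w^\star\|_{\lambda'}\ge1/3$.

For a majority unit, (a) holds because $d_0$ is a constant. At $y\in E_\Sigma$, both $\Phi_a(y)$ and $\clip_{1/16}(y_a)$ are supported on coordinates with labels in $\Sigma$. Each such coordinate of $\Phi_a$ is a product of coordinates of the vectors $\dir(y_e)$ with labels in $\Sigma$. All units involved have the standard inner product, so (b) follows. For (c), $\nabla_{y_a}h_a=\Phi_a(y)$. Choose $X$ among the wires from units that are on. The positive part of that block has norm at least $\prod_{e\in X}\|\dir(y_e)_+\|\ge0.99^{d_0}$.
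\end{proof}

For a vector $z$ supported on layer $0$, define
\[
G_z(y)=\sum_{a\text{ in layer }0}\mu_a\frac K2\|y_a\|^2+\sum_{\text{other }a}\mu_a\big(KW(y_a)-h_a(y)\big)-\langle z,y\rangle .
\]
Degrees are bounded and adjacent weights differ by a factor of at most $2$. So the links contribute a vector of norm at most a constant $C_0$ to each block of $\nabla G_z$. We set $K=32(C_0+1)$. For the same reason, $G_z$ is $C$-smooth.

The \emph{key} $z_{t,i}$ has entry $2KN/|O_t|$ at coordinate $i$ of unit $(0,t)$ and is zero elsewhere. It is zero if $i\notin O_t$. Let $z_i=\sum_tz_{t,i}$ and $\bar z=\frac1N\sum_iz_i$. Then $\|z_i\|$ is at most $C$ times the price. Block $(0,t)$ of $\bar z$ is $2K\one/|O_t|$, so $\|\bar z\|\le C$.

Finally, for a vector $u$ indexed by the output coordinates, define
\[
H_z(y,u)=\conf_{\ell,\rho}G_z(y)-10\ell\|y\|^2-\beta(\|y\|/\rho)\big\langle\dir(y_*),\clip_\gamma(u)\big\rangle .
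\]

\begin{lemma}\label{lem:move}
Let $c_1=c_0/15$. There are universal constants $\ell\ge1$ and $\gamma\le1/16$, and a radius $1\le\rho\le C\Lambda$, such that the following hold for every move.
\begin{enumerate}
\item[(a)] The label of every output coordinate is a reply.
\item[(b)] If $z\in E_\Sigma$, then $H_z$ preserves $E_\Sigma\times E_\Sigma^*$.
\item[(c)] If $\|u\|<\gamma$, then $\|20\ell y+\nabla_yH_{\bar z}(y,u)\|\ge c_1$ or $\|(-\nabla_uH_{\bar z}(y,u))_+\|\ge c_1$.
\item[(d)] The three bounds of Lemma \ref{lem:persp} hold for $H_z^\sharp$ with $\ell\rho^2$ replaced by $\Lambda^2(1+\|z\|)$. They hold for $H_z^\sharp-H_{z'}^\sharp$ with $\ell\rho^2$ replaced by $\Lambda\|z-z'\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $A$ be a set of at most $M/4$ slots. Mark a unit if one of its labels uses only slots in $A$. At most $1/4$ of layer $l_0$ is marked. A marked majority unit has at least half of its wires from marked units. By (E), at most $1/4$ of each later layer is marked, so the output unit is not marked.

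(b) This follows from Lemmas \ref{lem:latch} and \ref{lem:link}(b). The last term of $H_z$ is treated like a majority link with one wire.

(c) We first show that $\|\nabla G_{\bar z}(y)\|\le c_0/3$ forces the output unit to be on. Call a unit \emph{calm} if its block of $\nabla G_{\bar z}$ has norm less than $c_0$. The units that are not calm have total weight $\sum\mu_a\le1/9$.

A calm unit $(0,t)$ is within distance $1/32$ of $2\one/|O_t|$, a nonnegative vector of norm at least $2$. So it is on. Any other calm unit $a$ has $\|\nabla W(y_a)\|<1$, so it is on or off. Suppose it is off and at least half of its wires come from units that are on. Since $\dir$ vanishes near $y_a$, its block of the gradient is $K\nabla W(y_a)-g$ with $g=\nabla_{y_a}h_a$. By Lemma \ref{lem:latch}, the inner product of this block with $g_+$ is at most $-\|g_+\|^2$. By Lemma \ref{lem:link}(c), the block has norm at least $c_0$, a contradiction.

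Thus a calm unit is on whenever at least half of its wires come from units that are on. In particular, at most $1/9$ of layer $l_0$ is not on. By (E) and induction, at most $\frac18+\frac19\le\frac14$ of each later layer is not on. So the output unit is on.

Choose $\ell$ to bound both the smoothness of $G_z$ and $\|\bar z\|$. There are $\mathcal O(\Lambda)$ layers, so Lemmas \ref{lem:latch} and \ref{lem:link}(a) give $\langle\nabla G_{\bar z}(y),y\rangle\ge-C\Lambda$. Hence Lemma \ref{lem:confine} applies with $\eta=c_1$ for some $\rho\le C\Lambda$. Choose $\gamma$ so that the last term of $H_z$ has $y$-gradient of norm at most $c_1$.

If the first alternative in (c) fails, then $\|\nabla\conf_{\ell,\rho}G_{\bar z}(y)\|<2c_1$. It follows that $\|y\|<\rho$ and $\|\nabla G_{\bar z}(y)\|\le5c_1=c_0/3$. So $-\nabla_uH_{\bar z}=\dir(y_*)$ has positive part of norm at least $0.99$.

(d) $H_z$ is the sum of a function of $y$ and a function of $(y,u)$. Each is $C(1+\|z\|)$-smooth and vanishes outside a ball of radius $3\rho$. The difference $H_z-H_{z'}=\beta(\|y\|/\rho)\langle z'-z,y\rangle$ is $(C\|z-z'\|/\rho)$-smooth. Apply Lemma \ref{lem:persp} to each of these functions.
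\end{proof}

\subsection{The Objective for a Strategy}\label{app:tree}
Build a tree with levels $\gV_0,\dots,\gV_J$, where $\gV_0$ is the root. A node $v\in\gV_j$ with $j<J$ carries the network of the move that the strategy makes there. Its children are the output coordinates of this network. By Lemma \ref{lem:move}(a), the label of each child is a reply, so it determines the next move.

The variables are a vector $x_j\in\R^{\gV_j}$ with the standard inner product for each $1\le j\le J$, and a network state $y_v$ for each internal node. We write $X$ for all of them together. For $v\in\gV_j$, let $u_v$ be the restriction of $x_{j+1}$ to the children of $v$.

Let $x_{>j}$ be the concatenation of those $x_{j'}$, $j<j'<J$, for which $j'$ has the same type as $j$. Define the \emph{amplitudes}
\[
(\alpha_v)_{v\in\gV_j}=\beta\big(8\|x_{>j}\|/b_j\big)\dir(x_j/b_j),
\]
where the last factor is $1$ for $j=0$. Put $b_J=1$ and $\delta=\gamma/2$. Given a vector $z_v$ for every internal node, consider
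\begin{equation}\label{eq:tree}
K_1\sum_{j=1}^JW_{\delta,b_j}(x_j)+\s\sum_{j<J}\sum_{v\in\gV_j}\Big[\frac{10\ell}{b_j}\|y_v\|^2+b_jH^\sharp_{z_v}\Big(\alpha_v,\frac{y_v}{b_j},\frac{u_v}{b_j}\Big)\Big],
\end{equation}
where each $H$ belongs to the network at $v$.

Let $\Psi_i$ be (\ref{eq:tree}) with $z_v$ equal to the vector $z_i$ of that network. Let $\Psi_{i,\zeta}$ be the same function, except that $z_v=(M_0/p)z_{\zeta,i}$ at noisy nodes, with $z_{0,i}=0$. Since (\ref{eq:tree}) is affine in the $z_v$, we have $\E_\zeta\Psi_{i,\zeta}=\Psi_i$. Likewise, $\Psi=\frac1N\sum_i\Psi_i$ corresponds to $z_v=\bar z$. All these functions vanish at $0$.

A \emph{record} $\Sigma$ assigns a set $\Sigma_v$ of signatures to each internal node. The root is \emph{open}. A child of $v$ is open if $v$ is open and the child's label is contained in $\Sigma_v$. Let $V_\Sigma$ be the subspace in which each $x_j$ is supported on open nodes and each $y_v$ lies in $E_{\Sigma_v}$. The record is \emph{$(i,\zeta)$-closed} if it contains all signatures of client $i$ at open exact nodes, and contains $(\zeta,i)$ at each open noisy node where this pair is a signature.

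\begin{lemma}\label{lem:tree}
Let $c_2=c_1/2$. For a suitable $K_1\le C\Lambda^2$, the following hold.
\begin{enumerate}
\item[(a)] Each $\Psi_i$ is $C\Lambda^2$-smooth, $\Psi\ge-C\Lambda^2\sum_{j<J}b_j$, and $\langle\nabla\Psi(X),X\rangle$ is bounded below.
\item[(b)] $\E_\zeta\big[|\Psi_{i,\zeta}-\Psi_i|^2+\|\nabla\Psi_{i,\zeta}-\nabla\Psi_i\|^2\big]\le C\Lambda^2M_0/p$ at every point. Without noisy moves it is $0$.
\item[(c)] If $\Sigma$ is $(i,\zeta)$-closed, then $\Psi_{i,\zeta}$ preserves $V_\Sigma$.
\item[(d)] If $x_J=0$, then $\|\nabla\Psi(X)\|\ge c_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call level $j$ \emph{active} if $\|x_{>j}\|\le b_j/4$ and, when $j\ge1$, $\|x_j\|\ge b_j/2$. The $H^\sharp$ terms of an inactive level vanish in a neighborhood of the point. Two levels of the same type cannot both be active.

(a) The amplitudes of level $j$ form a vector of norm at most $1$. As a function of $X/b_j$, this vector has bounded first and second derivatives. Different nodes of a level use disjoint variables $(\alpha_v,y_v,u_v)$, and $\|z_i\|\le Cb_j$. By Lemma \ref{lem:move}(d) and the chain rule, $\sum_{v\in\gV_j}H^\sharp_{z_v}$ is $C\Lambda^2b_j$-smooth as a function of $X/b_j$. After multiplication by $b_j$, it is $C\Lambda^2$-smooth as a function of $X$.

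In $\Psi$ we have $\|\bar z\|\le C$. So the $H^\sharp$ terms of level $j$ contribute at most $C\Lambda^2b_j$ to the value and $C\Lambda^2$ to the norm of the gradient. At most two levels are active. Choose $K_1\le C\Lambda^2$ so that the gradient of all $H^\sharp$ terms of $\Psi$ together has norm at most $K_1-1$. Lemma \ref{lem:latch} now gives the first two claims.

For the third claim, the derivative of the amplitudes at $X$ applied to $X$ is bounded. Also, $\nabla_yH$ vanishes for large $y$, and $\nabla_uH$ vanishes for large $u$. So the $H^\sharp$ terms make a bounded contribution to $\langle\nabla\Psi(X),X\rangle$. The contributions of the other terms are bounded below.

(b) At most one noisy level is active. By Lemma \ref{lem:move}(d), the quantity inside the expectation is at most $C\Lambda^2\sum_v\alpha_v^2\|z_v-\E z_v\|^2$, summed over that level. Keys of different slots are orthogonal, so $\E\|z_v\|^2=(M_0/p)\|z_i\|^2\le CM_0/p$.

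(c) The latches and the quadratic terms preserve $V_\Sigma$. Take a point of $V_\Sigma$. If $v$ is not open, then $\alpha_v=0$, so $\nabla H^\sharp=0$ at that node. If $v$ is open, then $z_v\in E_{\Sigma_v}$ and $u_v\in E^*_{\Sigma_v}$. Lemma \ref{lem:move}(b) handles the derivatives in $y_v$ and $u_v$. The gradient of $\alpha_v$ is a combination of the basis vector of $v$ and the vectors $x_{j'}$, all of which lie in $V_\Sigma$.

(d) Suppose $\|\nabla\Psi(X)\|<c_2$. By the choice of $K_1$, we have $\sum_j\|\nabla W_{\delta,b_j}(x_j)\|^2<1$. By Lemma \ref{lem:latch}, each $x_j$ is on or off, and the off vectors together have norm less than $\delta$. Hence every factor $\beta(8\|x_{>j}\|/b_j)$ is locally constant.

Let $j<J$ be the last index with $x_j$ on, or $j=0$ if there is none. Then $\sum_{v\in\gV_j,\,\alpha_v>0}\alpha_v^2\ge0.98$. Since $\|x_{j+1}\|<\gamma/2$, the nodes in this sum with $\|u_v\|\ge\gamma b_j\alpha_v$ contribute at most $1/4$. For each remaining node, put $(\hat y,\hat u)=(y_v,u_v)/(b_j\alpha_v)$. The amplitudes of level $j+1$, if any, vanish locally, so
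\[
\nabla_{y_v}\Psi=\alpha_v\big(20\ell\hat y+\nabla_yH_{\bar z}(\hat y,\hat u)\big),\qquad -\nabla_{u_v}\Psi\ge-\alpha_v\nabla_uH_{\bar z}(\hat y,\hat u).
\]
The inequality is coordinatewise and uses $-\nabla W_{\delta,b_{j+1}}\ge0$. By Lemma \ref{lem:move}(c), these two blocks of $\nabla\Psi$ together have norm at least $c_1\alpha_v$. Summing squares gives $\|\nabla\Psi\|^2\ge c_1^2/2>c_2^2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:embed}]
We may assume $R\ge1$.

\emph{The instance.} Let $n$ be the dimension of $X$. Let $U$ be a uniformly random linear isometry from that space into $\R^d$, and let $U^\top$ be its adjoint. Let $\ell_1=C\Lambda^2$ bound the smoothness of the $\Psi_i$. Choose $\rho_1\ge1$ so large that the first part of Lemma \ref{lem:confine} applies to each $\Psi_i\circ U^\top$, and the second part applies to $\Psi\circ U^\top$ with $\eta=c_2/4$. Write $\conf=\conf_{\ell_1,\rho_1}$ and set $f_i=\conf(\Psi_i\circ U^\top)$.

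Apply Lemma \ref{lem:flat} with tolerance $\eta'$ to $\Psi_{i,\zeta}$ and the subspaces of all $(i,\zeta)$-closed records. Call the result $\tilde\Psi_{i,\zeta}$. A sample is $\xi=(\zeta,\chi)$, where $\chi$ is an independent Bernoulli variable of mean $p'=1/(10NRI)$. Set
\[
F_i(\cdot\,;\xi)=\conf\Big(\Big[\tilde\Psi_{i,\zeta}+\frac\chi{p'}\big(\Psi_{i,\zeta}-\tilde\Psi_{i,\zeta}\big)\Big]\circ U^\top\Big).
\]
Then $\E F_i(\cdot\,;\xi)=f_i$. The variance of the gradient is at most $C$ times the bound in Lemma \ref{lem:tree}(b), plus $C\eta'^2/p'$. The last term can be made arbitrarily small.

\emph{The records.} Condition on the schedule, the algorithm's randomness, and all draws $\zeta$. Let $\Sigma^0$ be empty. For $i\in\gS_r$, let $\Sigma^{r,i}$ be the smallest record containing $\Sigma^r$ that is $(i,\zeta)$-closed for every $\zeta$ that $i$ draws in round $r$. Let $\Sigma^{r+1}=\bigcup_{i\in\gS_r}\Sigma^{r,i}$. None of these records depends on $U$.

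Suppose a leaf is open in $\Sigma^R$. Assign to each signature on the path to it the round in which it was first added. Then (F1) holds. A signature of client $i$ is added at $v$ in round $r$ only if $v$ is open in $\Sigma^{r,i}$. This record differs from $\Sigma^r$ only by signatures of $i$, which gives (F2). So an open leaf yields a feasible play.

\emph{The ideal run.} Answer each query of client $i$ in round $r$ using $\conf(\tilde\Psi_{i,\zeta}\circ\Pi_VU^\top)$, where $V=V_{\Sigma^{r,i}}$. By induction, each such query $x$ depends on $U$ only through the restriction $U|_V$. The same holds for the output, with $V=V_{\Sigma^R}$. Given $U|_V$, the restriction of $U$ to $V^\perp$ is a uniformly random isometry into $(UV)^\perp$. Therefore
\[
\E\big[\dist(U^\top x,V)^2\ \big|\ U|_V\big]\le\frac{n\|x\|^2}{d-n}.
\]
Let $\varrho>0$ be smaller than $c_2/(4\ell_1)$ and than all the radii from Lemma \ref{lem:flat}. For large $d$, Markov's inequality and a union bound show that with probability at least $9/10$, every query or output with $\|x\|\le2\rho_1$ has $\dist(U^\top x,V)<\varrho$.

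With probability at least $7/10$ overall, this event holds, every $\chi$ is zero, and no play is feasible. In that case the real and ideal runs coincide. Indeed, their answers agree for $\|x\|\le2\rho_1$ by Lemma \ref{lem:flat}, and both come from $10\ell_1\|x\|^2$ otherwise.

Also no leaf is open, so $x_J=0$ on $V_{\Sigma^R}$. If $\|\hat x\|\le2\rho_1$, Lemma \ref{lem:tree}(d) and smoothness give $\|\nabla\Psi(U^\top\hat x)\|\ge3c_2/4$. By Lemma \ref{lem:confine}, $\|\nabla f(\hat x)\|\ge c_2/4$ whatever the norm of $\hat x$.

\emph{Scaling.} Replace every function $F$ by $AF(\cdot/B)$. Choose $A/B=8\epsilon/c_2$ and $A/B^2=L/(C\Lambda^2)$, so that each $f_i$ becomes $L$-smooth. Then $A\le C\Lambda^2\epsilon^2/L$, and the initial gap is at most $C\Lambda^4(\epsilon^2/L)\sum_{j<J}b_j$. The variance is at most $C\Lambda^2\epsilon^2M_0/p$, or $0$ without noisy moves, plus an arbitrarily small term. Since $\sigma>0$, Assumption \ref{ass:obj} holds for large $C_\star$ and small $\eta'$. Finally, $\E\|\nabla f(\hat x)\|^2\ge\frac7{10}(2\epsilon)^2>\epsilon^2$, so the algorithm fails for some fixed $U$.
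\end{proof}

\subsection{Strategies against Periodic Schedules}\label{app:strategy}
Let $\omega=\lceil4\log_2N\rceil$. Round $r$ is \emph{overloaded} if $|Z_{r,i}|>\omega$ for some $i\in\gS_r$. The \emph{span} of a collection of signatures is the smallest interval that contains their assigned rounds. The \emph{alternating moves} have one slot, owned in turn by two fixed disjoint sets of size $\lfloor N/2\rfloor$. Their price is at most $3$.

\begin{lemma}\label{lem:trap}
Let $N\ge C$. Let $k\ge1$ be an integer, and let $b\ge1$ and $0<\nu_0\le N$ satisfy
\[
16kb\le N\le32kb^2\max\{b,\nu_0\}.
\]
There is a strategy of cost at most $C_1kb$, with $C_1\ge3$ universal, whose noisy moves (if any) have $M_0\le16\omega\nu_0$, and such that the span of every feasible play has the following properties.
\begin{enumerate}
\item[(a)] It contains at least two rounds.
\item[(b)] If it lies within at most $k$ consecutive windows of one epoch, then it contains an overloaded round.
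\end{enumerate}
\end{lemma}
\begin{proof}
Put $D=8k$ and $m=\lfloor N/(16kb)\rfloor$. Then
\[
1\le m\le2b\max\{b,\nu_0\},\qquad \frac N{4b}\le Dm\le\frac N2 .
\]
Exact moves have scale $28b$.

\emph{Phase 1} collects disjoint sets $B_1,\dots,B_D$ of $m$ clients each, in this order. At least $N/2$ clients are uncollected at all times.

Suppose $\nu_0\le b$. Use $D$ exact moves, each with $M\in[4m,8m)$ slots. The slots are owned by disjoint sets of $\lfloor N/(2M)\rfloor\ge N/(4M)$ uncollected clients. The price is at most $4\sqrt M\le16b$. Each reply contains more than $m$ different clients, and $m$ of them form the next set.

Suppose $\nu_0>b$. Let $m_0=\lceil\nu_0\rceil$, and let $M_0$ be the power of two in $[4\omega m_0,8\omega m_0)$. Use $D\lceil2b\rceil+k$ noisy moves in which every slot is owned by all uncollected clients. The price is at most $2$. Call a reply \emph{rich} if it contains at least $m_0$ different clients. After a rich reply, add its clients to the first incomplete set $B_j$, if there is one, stopping when that set has size $m$. Thus $D\lceil2b\rceil$ rich replies complete all the sets.

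\emph{Phase 2} has $50D$ exact moves with one slot each. If Phase 1 did not complete all the sets, use the alternating moves. Otherwise proceed as follows.

A \emph{hypothesis} is a sequence $(A_1,\dots,A_{50D})$ of subsets of $[D]$, each of size at most $3D/4$, that takes at most two values and changes at most $D$ times. The number of hypotheses is at most $4^D\sum_{l\le D}\binom{50D}l\le(200e)^D$. Initially all of them survive.

At move $l$, call $j\in[D]$ \emph{light} if at most $7/8$ of the surviving hypotheses have $j\in A_l$. At least $D/7$ indices are light, by Markov's inequality (all of them if no hypothesis survives). The owners are the clients in the sets $B_j$ with $j$ light, so the price is at most $7N/(Dm)\le28b$. Take the smallest client in the reply, say in $B_{j_l}$, and discard the hypotheses with $j_l\notin A_l$. Since $200e\,(7/8)^{50}<1$, no hypothesis survives Phase 2.

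The cost of both phases is $\mathcal O(kb)$. Every play has two different clients in different replies, so (F2) gives (a).

For (b), suppose a feasible play lies within at most $k$ windows of one epoch, and its span has no overloaded round. We will exhibit a hypothesis that survives.

First, Phase 1 completes all the sets. A noisy reply covers more than $\omega m_0$ slots. If it is not rich, one client signs more than $\omega$ slots. By (F1), that client uses two different rounds, and hence two different windows. By (F2), different replies cannot straddle the same window boundary. So fewer than $k$ replies fail to be rich.

For each client of $B_j$, fix one of its signatures in the reply from which it was collected. Let $\mathcal I_j$ be the span of these signatures. Different sets come from different replies and have different clients, so the intervals $\mathcal I_j$ are disjoint by (F2).

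Round $r$ has \emph{position} $r\bmod P$. Each client has one position throughout the epoch, and each position occurs in at most $k$ of the rounds considered. For a position $\pi$, let $A^-$ be the set of $j$ such that $B_j$ has a client at a position $\le\pi$. Define $A^+$ in the same way for positions $>\pi$. Choose the least $\pi$ with $|A^-|\ge D/2$.

At most $k$ sets $B_j$ have a client at position $\pi$, so $|A^-|\le D/2+k$. If $j\in A^-\cap A^+$, then $\mathcal I_j$ contains a round of position $\pi$ or $P-1$. Hence $|A^-\cap A^+|\le2k$, and $|A^+|\le D/2+2k$. Both sets have size at most $3D/4$.

Let $A_l=A^-$ if the client taken at move $l$ of Phase 2 has position at most $\pi$, and $A_l=A^+$ otherwise. The assigned rounds are nondecreasing in $l$, so this sequence changes at most $2k\le D$ times. It is therefore a hypothesis. It has $j_l\in A_l$ for every $l$, so it survives, which is a contradiction.
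\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $T_0=T/(C_1C_\star\Lambda^4)\ge1$ and $\nu_0=\nu/(16\omega C_\star\Lambda^2)$. It suffices to show that $R$ is at least a constant times each of the four terms of $\gR_\tau(T_0,\nu_0)$.

\emph{The term $P$.} Let $d=1$ and $f_i(x)=Lx^2/2$, with exact gradients. Add $\pm4N\epsilon x$ to one client, choosing the client and the sign uniformly. The gap is $8\epsilon^2/L\le\Delta$. If $R\le P/2$, this client is unseen with probability at least $1/2$, and then the sign is independent of the output. So $\E|f'(\hat x)|^2\ge8\epsilon^2$.

\emph{The term $T_0$.} Use $J=\lfloor T_0\rfloor$ exact alternating moves of scale $3$. By (F2), no play is feasible if $R<J$. Proposition \ref{prop:embed} gives $R\ge J$.

\emph{The term $T_0\nu_0/S$.} Let $p=C_\star\Lambda^2\epsilon^2/\sigma^2$. If $p>1$, then $\nu_0<1$ and the previous bound suffices. Otherwise make the same $J$ moves noisy, with $M_0=1$. A feasible play needs $J$ nonzero draws, and the expected number of these is $RSIp$. Markov's inequality and Proposition \ref{prop:embed} give $R\ge J/(10SIp)\ge cT_0\nu_0/S$.

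\emph{The term $PT_0/b$, where $b=\max\{1,s_\tau(T_0,\nu_0)\}$.} If $b>T_0$ or $\nu_0>N$, this term is at most one of the earlier ones. Otherwise (\ref{eq:s}) gives $b^3\le N$, so
\[
k=\big\lfloor\min\{\tau,\ T_0/b,\ N/(16b)\}\big\rfloor\ge1 .
\]
If the minimum is $N/(16b)$, then $32kb\ge N$. If not, then $2kb^2\max\{b,\nu_0\}\ge N$, because the left side of (\ref{eq:s}) increases with $s$. So Lemma \ref{lem:trap} applies.

Concatenate $q=\lfloor T_0/(kb)\rfloor\ge T_0/(2kb)$ copies of its strategy, and let $p=1/I$. The cost is at most $C_1T_0$, and $M_0/p\le16\omega\nu_0I$. These are the bounds required by Proposition \ref{prop:embed}.

Suppose $R\le qkP/4$. A given round is overloaded with probability at most $S\binom I{\omega+1}I^{-\omega-1}\le N^{-3}$. Since $kP\le N^2$, Markov's inequality shows that, with probability at least $1-1/N$, fewer than $q/4$ rounds are overloaded. We claim that no play is feasible in that case.

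Cut every epoch into segments of $k$ windows, with at most one shorter segment at its end. Since $k\le\tau$, each short segment follows a full one. In a feasible play, the spans of the $q$ copies are ordered and can share only endpoints. By Lemma \ref{lem:trap}(a), each round lies in at most two of them. So more than $q/2$ spans contain no overloaded round. By Lemma \ref{lem:trap}(b), each of these crosses a segment boundary, and the boundaries are distinct. Hence more than $q/2$ segments end within the first $R$ rounds, and more than $q/4$ of them are full. This gives $R>qkP/4$, a contradiction.

By Proposition \ref{prop:embed}, success requires $R>qkP/4\ge PT_0/(8b)$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
Let $\eta=1/(3L)$. For a step $x^+=x-\eta g$, smoothness gives
\begin{equation}\label{eq:descent}
\|\nabla f(x)\|^2\le6L\big(f(x)-f(x^+)\big)+\|g-\nabla f(x)\|^2-\tfrac23\|g\|^2 .
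\end{equation}

\begin{lemma}\label{lem:cycle}
Let $s=q^2$ and $k=\min\{\tau,n\}$. Suppose that $2s\le P$, $m\ge s$ and $8ks^2m\le N$. Then Algorithm \ref{alg} never runs out of seats. In each cycle, its iterates $x_l$ and directions $g_l$ satisfy
\[
\sum_{l=0}^{s-1}\E\|g_l-\nabla f(x_l)\|^2\le\frac12\sum_{l=0}^{s-1}\E\|g_l\|^2+\frac{26s\sigma^2}{mI}.
\]
\end{lemma}
\begin{proof}
At most $k$ cycles have their second window in a given epoch. Each interval has at least $N/(4s)\ge km$ seats, so there are enough. The fraction of all seats used in an epoch is at most $2ksm/N\le1/(4s)$.

Index the gradient samples by window and client, so that they are independent of the seating. Before a call, let the history consist of the seatings of earlier epochs, the clients in the used seats of this epoch, and all samples used so far. The average in a first window does not depend on the seating. Hence the arguments of the call are determined by the history. Given the history, the call uses a uniformly random set of $m$ unused clients.

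Write $\textsc{Diff}(x,x')-(\nabla f(x)-\nabla f(x'))=B+Y$, where $B$ is the conditional mean. Each vector $\nabla f_i(x)-\nabla f_i(x')$ has norm at most $L\|x-x'\|$. Removing a fraction $\phi$ of them changes their mean by at most $2\phi L\|x-x'\|$. Using also $\lfloor I/2\rfloor\ge I/3$, we get
\[
\|B\|\le\frac{L\|x-x'\|}{2s},\qquad \E\big[\|Y\|^2\mid\text{history}\big]\le\frac{L^2\|x-x'\|^2+6\sigma^2/I}{m}.
\]

Let $Q_j$ be the sum of $\E\|g_l\|^2$ over block $j$, and let $Q=\sum_jQ_j$. Every call in block $j$ has $\E\|x-x'\|^2\le\eta^2qQ_j$. For a step $l$ in block $j$, the error $g_l-\nabla f(x_l)$ is the sum of three parts: the noise from the first window, the averaged errors of the $q$ closing calls of each earlier block, and the error of the current call.

The terms $B$ in this sum have total norm at most $\frac{L\eta}{2s}\sum_{l'<s}\|g_{l'}\|$, whose second moment is at most $L^2\eta^2Q/(4s)$. The remaining terms are martingale differences. Their sum has second moment at most
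\[
\frac{\sigma^2}{NI}+\sum_{j'<j}\frac{L^2\eta^2qQ_{j'}+6\sigma^2/I}{qm}+\frac{L^2\eta^2qQ_j+6\sigma^2/I}{m}\le\frac{L^2\eta^2(Q+qQ_j)}m+\frac{13\sigma^2}{mI}.
\]
Now use $\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$ and sum over the $s$ steps. This gives
\[
\sum_l\E\|g_l-\nabla f(x_l)\|^2\le L^2\eta^2Q\Big(\frac12+\frac{4s}m\Big)+\frac{26s\sigma^2}{mI}.
\]
The first term is at most $Q/2$, because $m\ge s$ and $L\eta=1/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\bar s=\min\{P/2,\ T,\ s_\tau(T,\nu)/6000\}$.

Suppose first that $\bar s\ge1$. Let $s=q^2$ be the largest perfect square not exceeding $\bar s$, so $s\ge\bar s/4$. Take $m=\lceil\max\{s,52\nu\}\rceil\le53\max\{s,\nu\}$ and $n=\lceil12T/s\rceil\le13T/s$. The left side of (\ref{eq:s}), divided by $s$, is nondecreasing in $s$. Therefore
\[
8ks^2m\le8\cdot13\cdot53\cdot\min\{\tau,T/s\}\,s^2\max\{s,\nu\}\le\frac{5512}{6000}N,
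\]
and Lemma \ref{lem:cycle} applies. Summing (\ref{eq:descent}) over all $ns$ steps gives
\[
\E\|\nabla f(\hat x)\|^2\le\frac{6L\Delta}{ns}+\frac{26\sigma^2}{mI}\le\epsilon^2 .
\]
The number of rounds is $2Pn\le104PT/\bar s\le C\gR_\tau(T,\nu)$.

Suppose now that $\bar s<1$. Then $P=1$ or $s_\tau(T,\nu)<6000$, so $PT\le C\gR_\tau(T,\nu)$. Take $\lceil12T\rceil$ steps of size $\eta$, each using the mean of all stochastic gradients from $1+\lfloor2\nu/N\rfloor$ windows. Each direction has mean squared error at most $\epsilon^2/2$. By (\ref{eq:descent}), a uniformly random iterate succeeds. The number of rounds is $\mathcal O(PT+T\nu/S)$.
\end{proof}

\section{Proofs for Specific Participation Patterns}
\begin{proof}[Proof of Corollary \ref{cor:product}]
We claim that $\gR_\tau(T,\nu)\ge PT\sqrt{\nu/N}$ for all arguments. Write $s=s_\tau(T,\nu)$.
\begin{itemize}
\item If $s\le1$, then $\gR_\tau\ge PT(1+\nu/N)\ge PT\sqrt{\nu/N}$.
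\item If $1<s\le T$, then (\ref{eq:s}) gives $s^2\nu\le N$, so $PT/s\ge PT\sqrt{\nu/N}$.
\item If $s>\max\{1,T\}$, then (\ref{eq:s}) gives $Ts\nu\le N$, so $\gR_\tau\ge P(1+T^2\nu/N)\ge PT\sqrt{\nu/N}$.
\end{itemize}
Theorem \ref{thm:lower} now gives $R^2\ge cP^2T^2\nu/(N\Lambda^{11})$. Multiply by $I$ and use $N=PS$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rr}]
Take $I=\lceil2s^2\sigma^2/(N\epsilon^2)\rceil\ge2$. Then $\nu\le N/s^2$, so $s_1(T,\nu)\ge s$. Every term of $\gR_1(T,\nu)$ is at most $PT/s$, and Theorem \ref{thm:upper} gives both upper bounds.

For the lower bound, (\ref{eq:s}) shows that either $s_1(T,\nu)>T$ and $T^3\le N$, or $s_1(T,\nu)\le N^{1/3}$. In both cases $\gR_1(T,\nu)\ge PT/N^{1/3}$. Also $\gR_1(T,\nu)\ge P+T$. Apply Theorem \ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cyclic}]
We have $s_\infty(T,\nu)=\min\{\sqrt{N/T},N/(T\nu)\}$. Hence $\gR_\infty(T,\nu)\ge\min\{PT,T^2\nu/S\}$, and Theorem \ref{thm:lower} gives the two alternatives.

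For the converse, take $I=\lceil2sT\sigma^2/(N\epsilon^2)\rceil\ge2$. Then $\nu\le N/(sT)$, so $s_\infty(T,\nu)\ge s$ and every term of $\gR_\infty(T,\nu)$ is at most $PT/s$. Theorem \ref{thm:upper} gives $R=\mathcal O(PT/s)$ and $RI=\mathcal O(T^2\sigma^2/(S\epsilon^2))$.
\end{proof}

\end{document}
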